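# Bandwidth selection for kernel density estimation with limited memory: exact rates for any number of passes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately the MISE-optimal bandwidth of the Gaussian kernel density estimator can be selected by a randomised algorithm that reads a sample of size $n$ in $P$ passes and keeps $S$ bits between observations, its random seed not being counted. Put $M=PS/\log n$, and let $S$ exceed a constant multiple of $\log n$. Over Hermite–Sobolev classes of smoothness $s>9/4$, $s\ne9/2$, the best relative error is of exact order
$$n^{-1/2}+n^{-4(s-2)/(4s+1)}+(n\sqrt M)^{-2(s-2)/(2s+1)}.$$
Over uniformly bounded densities with most of their mass in a fixed interval, with no smoothness assumed, the best relative excess of MISE is of exact order $n^{-1/10}+M^{-1/2}$ when $PS$ exceeds a constant multiple of $\log^2n$, and it tends to infinity when $PS=o(\log^2n)$. The upper bounds are attained by random Hermite series. The lower bounds hold for all algorithms and lose no logarithmic factor.

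**Keywords:** Bandwidth selection; kernel density estimation; quadratic functionals; Hermite series; data streams; minimax lower bounds.

**AMS Subject Classification (2020):** 62G07; 62G20; 68Q17.

## 1. Introduction

Given independent observations $X_1,\dots,X_n$ from a square integrable density $f$ on $\mathbb R$, consider the kernel estimator
$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h=K(\cdot/h)/h,$$
where $K$ is, throughout, the standard normal density. Write $\mathrm{MISE}(h)=\mathrm E\|f_{n,h}-f\|_2^2$, and let $h_0$ be the smallest minimiser of this function (see Chacón et al., 2007, for its existence). With $k_0=\|K\|_2^2$ and $\theta_r=\|f^{(r)}\|_2^2$, the usual approximations of $h_0$ for smooth $f$ are
$$h_1=\Big(\frac{k_0}{n\theta_2}\Big)^{1/5},\qquad h_2=h_1\Big(1+\frac{3\theta_3}{20\theta_2}h_1^2\Big).\tag{1}$$

Plug-in selectors insert estimates of $\theta_2$ and $\theta_3$ in (1). For smooth densities they reach the relative error $n^{-1/2}$, with the best possible constant (Hall et al., 1991, Hall and Marron, 1991, Fan and Marron, 1992). Least-squares cross-validation has the much larger relative error $n^{-1/10}$ (Hall and Marron, 1987), but it is asymptotically optimal for every bounded density (Stone, 1984).

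Tenreiro (2020) estimates $\theta_2$ and $\theta_3$ by Hermite series. He proves that about $n^{1/6}$ terms give an efficient selector when $f$ has five derivatives and suitable tails, and his simulations show good behaviour for both "easy-to-estimate" and "hard-to-estimate" densities. With the number of terms chosen by his series criterion, the selector depends only on a list of empirical means, so it can be computed as the data go by. Cross-validation, in contrast, compares all pairs of observations, and multistage rules return to the sample several times. This raises three questions. How small can the summary kept by a good selector be? What is gained by returning to the data? Do hard densities need a larger summary than easy ones?

To state them precisely, define a *$(P,S)$-algorithm* as a procedure that reads $X_1,\dots,X_n$ in this order $P$ times and has a state in $\{0,1\}^S$. Each new state is an arbitrary measurable function of the old state, the current observation, its position, the number of the pass, and a random seed independent of the sample. The output is a function of the last state and the seed. The sample size is known, and neither the seed nor the computing time is charged. We put
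$$b=PS,\qquad M=b/\log n.$$
For a loss and a class $\mathscr F$ of densities, the *minimax error* is the infimum of the $\varepsilon$ for which some $(P,S)$-algorithm satisfies $\sup_{f\in\mathscr F}\Pr_f(\text{loss}>\varepsilon)\le1/10$.

For the classes defined below, and provided $S$ is at least a constant multiple of $\log n$, we obtain the following answers.

- If $f$ has smoothness $s>9/2$, an efficient selector exists as soon as $M\to\infty$. If $17/4<s<9/2$, the rate $n^{-1/2}$ is attainable if and only if $M$ is at least of order $n^{(9-2s)/(2s-4)}$.
- For bounded densities without smoothness, no selector stays uniformly within a constant factor of the optimal MISE if $b=o(\log^2n)$. If $b$ exceeds a constant multiple of $\log^2n$, the minimax relative excess of MISE is of order $n^{-1/10}+M^{-1/2}$.
- These rates depend on $P$ and $S$ only through $PS$. Thus $P$ passes are worth, in order of magnitude, one pass with $P$ times the memory.

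Without memory constraints, the rates for $\theta_r$ go back to Bickel and Ritov (1988). One-pass estimation of a whole curve is treated by Quan and Lin (2022), and one-pass high-dimensional testing in the preprint arXiv:2612.42591. The work closest to our lower bounds concerns the detection of a perturbation of relative size $\tau$ of the uniform law on $k$ cells. Diakonikolas et al. (2019) prove that one pass requires $nS\gtrsim k/\tau^2$, with a stronger bound in a range of large memories. Li and Lyu (2025) obtain $nb\gtrsim k/\tau^2$, up to logarithms, for several passes. Canonne and Yang (2024) show that $n\sqrt M\gtrsim k/\tau^2$ suffices in one pass when $M\le k$, and they ask whether their trade-offs are optimal. For $k\le n^{2/5}$, which is the range we need, Proposition 4 gives the matching lower bound, logarithm included, for any number of passes.

Several tools are borrowed. Estimating a squared norm with random signs is due to Alon et al. (1999), and the search in Section 4 adapts the median elimination of Even-Dar et al. (2002). Hybrid reductions from streams to two-party problems are used by Dinur (2020) and Li and Lyu (2025). We also use inequalities of Jayram (2009) and Hadar et al. (2019). That a running sum costs a logarithmic number of bits was shown for coin tossing by Braverman et al. (2020, 2024); see also Braverman and Zamir (2025) and Wu et al. (2026). The main new step is to turn this cost into a Fisher information bound that can be inserted in the two-party inequality.

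Section 2 treats the functionals $\theta_r$, Section 3 the plug-in selectors, and Section 4 the selection of the bandwidth without smoothness. The proofs are in Section 5. The relations $\lesssim$ and $\asymp$ hold for large $n$, with constants that may depend on the class but not on $f$, $n$, $P$ or $S$.

## 2. Random Hermite series estimators of $\theta_r$

Let $e_0,e_1,\dots$ be the orthonormal Hermite functions, and put $|g|_p^2=\sum_l(l+1)^p\langle g,e_l\rangle^2$. For an integer $r\ge1$ and a real $p>0$, let $\mathscr F_{r,p}(L)$ be the set of densities with $f\le L$, $f^{(r)}\in L_2$ and $|f^{(r)}|_p\le L$. Its smoothness is $s=r+p$. Every density in the class $\mathscr D_{r,p}$ of Tenreiro (2020) belongs to $\mathscr F_{r,p}(L)$ for some $L$. We have
$$\theta_r=\sum_la_l^2,\qquad a_l=\langle f^{(r)},e_l\rangle=(-1)^r\,\mathrm E\,e_l^{(r)}(X_1).$$

All our procedures are built from one statistic. Let $\Psi:\mathbb R\to\ell_2$ be bounded and measurable, and let $\Delta=|\mathrm E\Psi(X_1)|^2$. With independent random signs $\omega_{c,l}$, form $d$ series $g_c=\sum_l\omega_{c,l}\Psi_l$. From $N\ge2$ consecutive observations, estimate $\Delta$ by
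$$\hat\Delta=\frac1{N(N-1)}\Big\{\frac1d\sum_{c=1}^d\Big(\sum_ig_c(X_i)\Big)^2-\sum_i|\Psi(X_i)|^2\Big\}.\tag{2}$$
This takes $d+1$ running sums, however many coordinates $\Psi$ has.

To estimate $\theta_r$, take an integer $d\asymp\min(M,n)$ and set
$$T=\min\big\{n^{2/(4s+1)},(n\sqrt M)^{1/(2s+1)}\big\},\quad J=\lceil2\log_2T\rceil,\quad j_0=\min(J,\lfloor\log_2d\rfloor).$$
Estimate $\sum_{l<2^{j_0}}a_l^2$ by the usual unbiased U-statistic on the whole sample. To the indices $j_0\le j<J$ assign disjoint stretches of $n_j=\lfloor w_jn\rfloor$ observations, where
$$w_j=\tfrac14\{(1+j)^{-2}+(J-j)^{-2}\}.$$
Cut the $j$th stretch into $\lfloor n_j/N_j\rfloor$ groups of size $N_j=\min(n_j,\lceil2^{j(s+1/2)}\rceil+1)$. On each group compute (2) with fresh signs and $\Psi=(e_l^{(r)})_{2^j\le l<2^{j+1}}$, and average over the groups. The estimator $\hat\theta_r$ is the sum of these averages and the U-statistic.

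**Theorem 1.** *Let $r\ge1$, $p>0$, $p\ne r+1/2$, and let $L$ be large enough. There is a constant $C_0$ such that the following holds whenever $S\ge C_0\log n$.*

(a) Minimax error. *For the loss $|\hat\theta-\theta_r|$, the minimax error over $\mathscr F_{r,p}(L)$ is of exact order*
$$\varepsilon_n(r,p)=n^{-1/2}+n^{-4p/(4s+1)}+(n\sqrt M)^{-2p/(2s+1)},\tag{3}$$
*and this order is attained by $\hat\theta_r$.*

(b) Efficiency. *If $M\to\infty$ and the last two terms of (3) are $o(n^{-1/2})$, then for every $f\in\mathscr F_{r,p}(L)$,*
$$n^{1/2}(\hat\theta_r-\theta_r)\xrightarrow{d}N\big(0,4\mathrm{Var}\,f^{(2r)}(X_1)\big).$$

**Remark 1.** The first two terms of (3) form the rate of Bickel and Ritov (1988), and the variance in (b) is their information bound. With enough memory, Hermite series are therefore efficient down to $s>2r+1/4$, where Tenreiro (2020) requires $s\ge2r+1$. The third term creates a second threshold at $s=2r+1/2$. Between the two thresholds, every root-$n$ estimator needs $PS$ to grow as a power of $n$.

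**Remark 2.** The analysis of $\hat\theta_r$ only uses four-wise independence of polynomially many signs. These can be generated from $O(\log n)$ random bits (Alon et al., 1999), so Theorems 1 and 2 remain true if the seed is charged to the memory.

## 3. Plug-in bandwidth selectors with limited memory

Let $\mathscr B(L)$ be the set of densities with $f\le L$ and $\int_{-L}^Lf\ge3/4$, and put $\mathscr G_p(L)=\mathscr F_{2,p}(L)\cap\mathscr B(L)$.

For $p\le1$, define $\hat h_{\rm PI}$ by inserting $\hat\theta_2$ in $h_1$. For $1<p\le3$, insert in $h_2$ the estimators $\hat\theta_2$ and $\hat\theta_3$, tuned with the parameters $p$ and $p-1$. For $p>3$, use the selector defined for $p=3$. If the formula does not give a positive number, take $\hat h_{\rm PI}=1$.

**Theorem 2.** *Let $p>1/4$, $p\ne5/2$, and let $L$ be large enough. There is a constant $C_0$ such that the following holds whenever $S\ge C_0\log n$.*

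(a) Minimax error. *For the loss $|\hat h/h_0-1|$, the minimax error over $\mathscr G_p(L)$ is of exact order $\varepsilon_n(2,p)$, and this order is attained by $\hat h_{\rm PI}$.*

(b) Efficiency. *Suppose that $p>5/2$ and $M\to\infty$, or that $9/4<p<5/2$ and $M/n^{(5-2p)/(2p)}\to\infty$. Then for every $f\in\mathscr G_p(L)$,*
$$n^{1/2}\Big(\frac{\hat h_{\rm PI}}{h_0}-1\Big)\xrightarrow{d}N\Big(0,\frac{4\,\mathrm{Var}\,f^{(4)}(X_1)}{25\,\theta_2^2}\Big).\tag{4}$$

**Remark 3.** The variance in (4) is the bound of Fan and Marron (1992). Under the assumptions for which Tenreiro (2020) reaches it with about $n^{1/6}$ running sums, any number of running sums tending to infinity is enough.

## 4. The selection of the bandwidth without smoothness

We now work on $\mathscr B(L)$. The MISE may have distant and almost tied local minima, so we use the loss
$$\mathrm{MISE}(\hat h)/\mathrm{MISE}(h_0)-1,\tag{5}$$
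where $\mathrm{MISE}(\hat h)$ is the function $\mathrm{MISE}(\cdot)$ evaluated at $\hat h$.

Put $x=1/h$, $x_0=1/h_0$, $v=k_0/n$ and $R(x)=\mathrm{MISE}(1/x)$. If $\varphi$ is the characteristic function of $f$ and $\kappa_x(t)=e^{-t^2/(2x^2)}$, then
$$R(x)=\|f\|_2^2+vx-Q(x),\qquad Q(x)=\frac1{2\pi}\int|\varphi|^2m_x,\qquad m_x=2\kappa_x-(1-n^{-1})\kappa_x^2.\tag{6}$$
We set $m_0=0$. The function $m_x$ increases with $x$, so for $0\le y<x$ there is a real $G\in L_2$ with Fourier transform $(m_x-m_y)^{1/2}$. If $\Psi(X)$ is the sequence of Hermite coefficients of $G(\cdot-X)$, then
$$\Delta(y,x):=Q(x)-Q(y)=|\mathrm E\Psi(X_1)|^2.$$
The increments of the MISE curve can thus be estimated by (2).

The selector has two integer parameters, $D$ and $d\asymp\min(M,n)$. Put $\epsilon=D(d^{-1/2}+n^{-1/10})$.

*First step: locating the scale.* Start from the list of integers $j$ with $n^{1/6}\le2^j\le n^2$, and let $I$ be the least integer such that $64^I$ is at least its length. Put
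$$\xi_j=\Delta(2^j,2^{j+1})/(v2^j),\qquad\lambda_i=2^{-11}(1+2^{-i}).$$
In round $i=1,\dots,I$, estimate $\xi_j$ for each listed $j$ from the next $\lfloor n2^{-i-1}\rfloor$ observations, using $D32^i$ series. Accept $j$ if the estimate is at least $(\lambda_{i-1}+\lambda_i)/2$. Keep the $64^{I-i}$ largest accepted indices, or all of them if there are fewer. Let $\tilde x=2^j$ for the final survivor, and $\tilde x=n$ if there is none.

*Second step: minimising the curve.* Put $y_l=l\tilde x/d$. From the next $\lfloor n/2\rfloor$ observations compute estimates $\hat\Delta_l$ of $\Delta(y_{l-1},y_l)$, $1\le l\le d$, each with a single series. Let $\hat l$ minimise
$$\hat C_l=\sum_{l<l'\le d}(\hat\Delta_{l'}-v\tilde x/d)$$
over $10\epsilon d\le l\le d$, and set $\hat h_{\rm U}=1/y_{\hat l}$.

**Theorem 3.** *Let $L$ be large enough, and consider the loss (5) over $\mathscr B(L)$.*

(a) Minimax error. *There is a constant $C_0$ such that, if $S\ge C_0\log n$ and $PS\ge C_0\log^2n$, the minimax error is of exact order*
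$$n^{-1/10}+\Big(\frac{\log n}{PS}\Big)^{1/2}.$$
*This order is attained by $\hat h_{\rm U}$ with a large constant $D$.*

(b) Memory threshold. *If $PS=o(\log^2n)$, the minimax error tends to infinity.*

**Remark 4.** The two logarithms in (b) have different origins. One is the cost of a running sum. The other counts the scales at which a fine feature may be present, all of which must be watched. For $s>9/2$ only the first is paid, and $O(\log n)$ bits already give the rate $n^{-1/2}$.

The two selectors can be merged into one that is good for both easy and hard densities.

**Corollary 1.** *Fix $p>5/2$. If $S/\log^2n\to\infty$, there is a one-pass selector with $S$ bits whose loss (5) tends to zero in probability for every bounded density, and which satisfies (4) for every $f\in\bigcup_L\mathscr G_p(L)$.*

## 5. Proofs

### 5.1. Auxiliary lower bounds

We first study algorithms that read independent Gaussian vectors $Y_1,Y_2,\dots$ in a Euclidean space. Entropy $\mathrm H$ and mutual information $\mathrm I$ are in nats. The Hellinger distance is defined by $\mathsf h^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. It dominates the total variation distance, and its square is at most the Kullback–Leibler and $\chi^2$ divergences.

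Fix the seed, so that the algorithm is deterministic. Let $A_t$ be the $P$-tuple of states held just after position $t$ in the $P$ passes, and let $Z$ be this tuple at the last position. Their entropies are at most $b$. The tuple $A_0$ is a function of $Z$, and $A_t$ is a function of $(A_{t-1},Y_t)$. We use two facts.

*Product property.* Prescribe consistent values for $Z$ and for the tuples $A_t$ at some cut points. By induction along the execution, these values occur if and only if each interval between cuts maps its prescribed left tuple to its prescribed right tuple. This event is a product of events, one for each interval.

*Restriction property.* If the data outside an interval are fixed, the algorithm acts on the interval as a $(P,S)$-algorithm. All states outside the interval are then functions of the tuple at its right end.

**Proposition 1.** *If a deterministic $(P,S)$-algorithm reads $N=2^\nu\ge2$ independent standard Gaussian vectors, then*
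$$V:=\mathrm E\Big|\mathrm E\Big[\sum_{t=1}^NY_t\,\Big|\,Z\Big]\Big|^2\le\frac{28Nb}{\nu}.$$

*Proof:* If $U\sim N(0,\sigma^2\mathrm{Id})$ and $W$ is any random variable, the Donsker–Varadhan formula applied to linear functions gives
$$\mathrm E|\mathrm E[U|W]|^2\le2\sigma^2\,\mathrm I(U;W).\tag{7}$$

Fix $w\in\{1,2,4,\dots,N/2\}$. For $0\le u\le N-2w$, let $Y^u=(Y_{u+1},\dots,Y_{u+w})$, let $T_u$ be the sum of these vectors, and put
$$i_u=\mathrm I(Y^u;A_u,A_{u+2w},Z).$$
Let $u$ run through one residue class modulo $2w$, and condition on $Z$ and all the corresponding $A_u,A_{u+2w}$. By the product property, the $T_u$ are conditionally independent, and the conditional mean of $T_u$ depends only on $(A_u,A_{u+2w})$. These conditional means are therefore orthogonal in $L_2$, since the $T_u$ are. Jensen's inequality and (7) give, for sums over the class,
$$\mathrm E\Big|\mathrm E\Big[\sum T_u\,\Big|\,Z\Big]\Big|^2\le2w\sum i_u.$$
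For the sum over all $2w$ classes, the same holds with $4w^2$ in place of $2w$, by the Cauchy–Schwarz inequality.

The difference $w\sum_tY_t-\sum_uT_u$ involves at most $3w$ vectors, with coefficients in $[0,w]$. Applying (7) to it, we obtain
$$V\le8\sum_ui_u+12wb.\tag{8}$$

Put $e(u,t)=\mathrm H(A_t|A_u,Z)$ and $t=u+2w$. Given $(A_{u+w},Z)$, the data before and after position $u+w$ are independent, so $\mathrm H(A_t|A_u,Z,Y^u)=e(u+w,t)$. The chain rule yields
$$i_u=e(t-2w,t)-e(t-w,t)+\mathrm I(Y^u;A_u,Z).$$
The last term is at most $\mathrm I(Y^u;Z|Y_1,\dots,Y_u)$. Over each residue class modulo $w$, these quantities add up to at most $\mathrm H(Z)\le b$. Hence (8) becomes
$$V\le8\sum_{t=2w}^N\{e(t-2w,t)-e(t-w,t)\}+20wb.$$
Add these inequalities over the $\nu$ values of $w$. For each $t$ the differences telescope to at most $b$, so $\nu V\le8Nb+20Nb$. ■

The next inequality is due to Jayram (2009), and was applied to distributed estimation by Braverman et al. (2016). We recall its proof.

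**Proposition 2.** *Cut the stream into $2^\ell$ independent segments, each having two possible laws. Let $\Pi$ consist of the tuples at all segment ends of a deterministic algorithm. Let $\Pi_F$ be its law when exactly the segments in $F$ follow their second law. Then*
$$\mathsf h^2(\Pi_\emptyset,\Pi_{\rm all})\le4\sum_i\mathsf h^2(\Pi_\emptyset,\Pi_{\{i\}}).$$

*Proof:* The product property gives $\mathsf h(\Pi_F,\Pi_{F'})=\mathsf h(\Pi_\emptyset,\Pi_{F\cup F'})$ for disjoint $F,F'$. Let $\delta(m)$ be the mean of $\mathsf h^2(\Pi_\emptyset,\Pi_F)$ over the sets of size $m$. Take a random partition into $t=2^\ell/m$ sets of size $m$, and apply the Euclidean inequality $\sum_{1\le i<j\le t}|z_i-z_j|^2\le t\sum_{i=1}^t|z_i-z_0|^2$ to the square roots of the laws. This gives $\delta(2m)\le2\delta(m)/(1-1/t)$. Iterate, and use $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ■

We shall use the following result of Hadar et al. (2019, inequality (10) and Theorems 4 and 5). Two parties hold Gaussian vectors $U^-$ and $U^+$, whose coordinate pairs are independent and identically distributed with correlation $\rho$. They exchange messages interactively, possibly using private randomness, and $\Gamma$ is the transcript. If $\Gamma_\rho$ is its law, and $\Gamma_0$ is its law for independent inputs with the same marginals, then
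$$\mathrm{KL}(\Gamma_\rho\|\Gamma_0)\le\rho^2\,\mathrm I(\Gamma;U^-,U^+),\tag{9}$$
the information being computed under correlation $\rho$.

**Proposition 3.** *A $(P,S)$-algorithm reads $Y_t=\mu+W_t$, $1\le t\le B$, where $B$ is a power of two and the $W_t$ are independent standard Gaussian vectors, independent of $\mu$.*

(a) *Let $\mu\sim N(0,aB^{-1}\mathrm{Id}_k)$, where $a\le1$ and $k<B$ is a power of two. The total variation distance between the output law and its counterpart for $\mu=0$ is at most*
$$Ca\min\{k,\,1+b/\log(B/k)\}^{1/2},$$
*where $C$ is an absolute constant.*

(b) *Let $E_j$ be orthogonal subspaces of dimensions $k_j$. Let $\delta_j$ be the same distance when $\mu\sim N(0,a_jB^{-1}\mathrm{Id}_{E_j})$, with $a_j\le a$. If $B=2^{\ell+\nu}$ with $\nu\ge1$, then*
$$\sum_j\delta_j^2\le224\,ab/\nu+24\,a^22^{-\ell}\sum_jk_j^2.$$

*Proof:* By convexity we may fix the seed.

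(a) Let $\mathcal H_\ell$ be the law of the stream when each of $2^\ell$ equal segments has its own independent copy of $\mu$. Thus $\mathcal H_0$ is the law of interest. The Kullback–Leibler divergence of $\mathcal H_\ell$ from pure noise is
$$2^{\ell-1}k\{a2^{-\ell}-\log(1+a2^{-\ell})\}\le ka^22^{-\ell}/4.\tag{10}$$
Taking $\ell=0$ gives the first bound of the minimum.

To compare $\mathcal H_\ell$ with $\mathcal H_{\ell+1}$, we use Proposition 2. The first law of a segment gives independent means to its two halves, and the second gives them a common mean. Consider one segment, with halves of length $N=B2^{-\ell-1}=2^\nu$.

Write $W_t=W_t'+W_t''$, with independent $N(0,\mathrm{Id}/2)$ terms. Let $U^\pm=N^{-1/2}\sum(\mu+W_t')$, summed over each half. On each half,
$$Y_t=N^{-1/2}U^\pm+(W_t'-\overline{W'})+W_t'',$$
where $\overline{W'}$ is the mean over that half, and the three terms are independent. The coordinates of $U^\pm$ have variance $1/2+Na/B\le1$. Their correlation is zero under the first law, and $\rho\le a2^{-\ell}$ under the second.

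Fix the data outside the segment and the residuals $W_t'-\overline{W'}$. The states at the midpoint and at the end of the segment form the transcript $\Gamma$ of a protocol with inputs $U^-,U^+$ and private randomness $W''$. This transcript determines $\Pi$.

Put $p_\gamma(u)=\Pr(\Gamma=\gamma\,|\,(U^-,U^+)=u)$. Differentiating the Gaussian density of the $Y_t$ gives
$$\sum_\gamma\frac{|\nabla_{u^-}p_\gamma(u)|^2}{p_\gamma(u)}=\frac4N\,\mathrm E_u\Big|\mathrm E_u\Big[\sum_{\text{left half}}W_t''\,\Big|\,\Gamma\Big]\Big|^2\le\frac{56b}\nu.$$
For the inequality, condition also on the right half, and use Jensen's inequality, the restriction property, and Proposition 1 for the vectors $\sqrt2W_t''$. The same bound holds for $u^+$.

The covariance of $(U^-,U^+)$ is at most $2\,\mathrm{Id}$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) therefore gives
$$\mathrm I(\Gamma;U^-,U^+)=\sum_\gamma\mathrm E\Big[p_\gamma\log\frac{p_\gamma}{\mathrm Ep_\gamma}\Big]\le\sum_\gamma\mathrm E\frac{|\nabla p_\gamma|^2}{p_\gamma}\le\frac{112b}\nu.$$
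By (9) and Proposition 2, the squared Hellinger distance between the output laws under $\mathcal H_\ell$ and $\mathcal H_{\ell+1}$ is at most $448a^22^{-\ell}b/\nu$.

Add the distances for $\ell<\log_2k$, where $\nu\ge\log_2(B/k)$. Then use (10) with $2^\ell=k$. This gives the second bound.

(b) Fix $\mu$, and cut the stream into $2^\ell$ segments of length $N=2^\nu$, with sums $T_i$. Put $z=N|\mu|^2$. Shifting segment $i$ by $\mu$ has likelihood ratio
$$e^{\langle\mu,T_i\rangle-z/2}=1+\langle\mu,T_i\rangle+\zeta_i,\qquad \mathrm E_0\zeta_i^2=e^z-1-z,$$
where $\mathrm E_0$ refers to pure noise. For $z\le1$ we have $\mathrm E_0\zeta_i^2\le z^2$. Proposition 2 and the bound $\mathsf h^2\le\chi^2$ then give
$$\mathsf h^2(\Pi_\emptyset,\Pi_{\rm all})\le8\sum_i\mathrm E_0\langle\mu,\mathrm E_0[T_i|\Pi]\rangle^2+8\cdot2^\ell z^2.$$
This is trivially true for $z>1$.

Average over the $j$th law of $\mu$, for which $\mathrm Ez^2\le3a^2k_j^24^{-\ell}$, and add over $j$. As the subspaces are orthogonal, the first terms add up to at most $8aB^{-1}\sum_i\mathrm E_0|\mathrm E_0[T_i|\Pi]|^2$. By the restriction property and Proposition 1, this is at most $224ab/\nu$. ■

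We now return to densities. Let $\psi$ vanish outside $[0,1]$, with $|\psi|\le1$ and $\int\psi=0$. For a power of two $k$ and $0<\tau\le1$, put
$$g(x)=\frac18\sum_{i=0}^{k-1}c_i\psi(kx-i),\qquad c_i=2\Phi(\vartheta_i)-1,\tag{11}$$
where $\Phi$ is the normal distribution function and the $\vartheta_i$ are independent $N(0,\tau^2)$ variables. Let $f_*$ be any density equal to $1/8$ on $[0,1]$. For a given $(P,S)$-algorithm, let $\delta(k,\tau)$ be the total variation distance between its output laws for a sample from $f_*$ and for a sample from the random density $f_*+g$.

**Proposition 4.** (a) *If $k\le n^{2/5}$, then*
$$\delta(k,\tau)\le C\,\frac{n\tau^2}k\min(k,1+M)^{1/2}+o(1).$$

(b) *Let $\psi$ be the Haar function, let $a>0$ be fixed, and suppose that $b=o(\log^2n)$. There are powers of two $k\in[n^{0.22},n^{0.25}]$ for which $\delta(k,\sqrt{ak/n})\to0$.*

*Proof:* In case (a), let $\mathcal K=\{k\}$ and take a power of two $B\asymp n^{0.5}$. In case (b), let $\mathcal K$ consist of all the powers of two in the stated interval, and take $B\asymp n^{0.7}$. We generate the sample in $B$ batches of size $n_0=\lceil n/B\rceil$, discarding any surplus.

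In each batch, give every dyadic cell of length $1/k$ in $[0,1]$, $k\in\mathcal K$, a supply of $N_k=\lceil4n_0/k\rceil$ independent $N(\vartheta_{k,i},1)$ variables. Generate a point of $[0,1]$ by successive bisections. In a cell with a supply, choose the half according to the sign of the next unused variable. In any other cell, toss a fair coin.

Suppose that $\vartheta$ vanishes except at one level $k$. With unlimited supplies, the points are independent with density $1+8g$, where $g$ is given by (11) with the Haar function. This density is at most $2$, and $n_0/k\gtrsim n^{0.05}$. By Chernoff's bound, the probability that some supply runs out tends to zero, uniformly in $\vartheta$.

For a general $\psi$ in case (a), redraw each point in its cell from the density $k\{1\pm\psi(kx-i)\}$, with the sign that was used in that cell. Finally, in both cases, keep the point with probability $1/8$, and otherwise draw it from $f_*$ conditioned on $[0,1]^c$. The resulting density is $f_*+g$.

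Let $Y_t$ list the sums of the supplies of batch $t$, each divided by $\sqrt{N_k}$. It is Gaussian with identity covariance and mean $(\sqrt{N_k}\vartheta_{k,i})$. Everything else in the construction, including the centred supplies, is independent of the $Y_t$ and of $\vartheta$, and can be put in the seed. We have thus built a $(P,S)$-algorithm that reads $Y_1,\dots,Y_B$. The variance parameter of Proposition 3 is $BN_k\tau^2\asymp n\tau^2/k$.

Part (a) follows from Proposition 3(a), as $\log(B/k)\asymp\log n$; it is trivial if the variance parameter exceeds $1$. For (b), Proposition 3(b) with $2^\ell\asymp n^{0.6}$ bounds the sum of the squared Gaussian distances by $O(b/\log n)+o(1)$. There are of order $\log n$ levels, so the smallest distance tends to zero. ■

In what follows, $f_0$ is a fixed compactly supported density, equal to $1/8$ on $[-1,4]$, with $\sqrt{f_0}$ infinitely differentiable. As $k\to\infty$, Chebyshev's inequality gives
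$$\sum_ic_i^2\asymp k\tau^2\tag{12}$$
with probability tending to one, and we argue on this event. Each lower bound has the same last step. Suppose that the outputs with loss at most $\varepsilon$ under $f_*$ are disjoint from those with loss at most $\varepsilon$ under any $f_*+g$ satisfying (12). Then an algorithm with error $\varepsilon$ has $\delta(k,\tau)\ge4/5-o(1)$.

### 5.2. Proof of Theorem 1

**Proposition 5.** *Suppose that $\sup|\Psi|^2\le\sigma^2$ and $\mathrm E\langle c,\Psi(X_1)\rangle^2\le\lambda|c|^2$ for all $c\in\ell_2$. Let $U$ be the conditional mean of (2) given the data. Then $\mathrm EU=\Delta$, $\hat\Delta\ge-\sigma^2/(N-1)$, and*
$$\mathrm{Var}\,U\le\frac{4\lambda}N\Big(\Delta+\frac{\sigma^2}N\Big),\qquad\mathrm E(\hat\Delta-U)^2\le\frac Cd\Big(\Delta+\frac{\sigma^2}N\Big)^2.$$

*Proof:* The variable $U$ is the U-statistic with kernel $\langle\Psi(x),\Psi(y)\rangle$. The second moments of this kernel and of its first projection are at most $\lambda\sigma^2$ and $\lambda\Delta$, so Hoeffding's formula gives the first bound.

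For a fixed $z\in\ell_2$, the variable $(\sum_l\omega_lz_l)^2$ has variance at most $2|z|^4$. Also $\mathrm E|\sum_i\Psi(X_i)|^4\lesssim N^4\Delta^2+N^2\sigma^4$. These give the second bound. The lower bound on $\hat\Delta$ is immediate. ■

*Finite precision.* Our procedures add polynomially many terms, with polynomially bounded second moments. Truncate each term at $\pm n^A$ and round it to a multiple of $n^{-A}$. For a large constant $A$, with probability $1-O(1/n)$, no statistic changes by more than $n^{-5}$. This is negligible in every bound below, so a running sum costs $O(\log n)$ bits.

For $\hat\theta_r$, only $O(d)$ sums are active at any position, and each finished sum contributes to a single accumulator. They can be shared among the $P$ passes. Hence a suitable $d\asymp\min(M,n)$ is feasible when $S\ge C_0\log n$.

*Proof of the upper bound and of part (b):* The identity $e_l'=\sqrt{l/2}\,e_{l-1}-\sqrt{(l+1)/2}\,e_{l+1}$ gives
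$$|u'|_\alpha\lesssim|u|_{\alpha+1},\qquad\alpha\ge0.\tag{13}$$
Let $u=\sum_{l<m}c_le_l$ with $|c|=1$. Then $\|u^{(r)}\|_2^2\lesssim m^r$, and $\|u^{(r)}\|_\infty^2\le\|u^{(r)}\|_2\|u^{(r+1)}\|_2\lesssim m^{r+1/2}$. Therefore Proposition 5 applies to block $j$ with
$$\lambda\lesssim2^{jr},\qquad\sigma^2\lesssim2^{j(r+1/2)},\qquad\Delta\lesssim2^{-jp}\lesssim2^{j(r+1/2)}/N_j.$$
The average over its groups is unbiased, with variance at most a constant times
$$\Big(1+\frac{2^{j/2}}d\Big)\frac{2^{j(2r+1/2)}}{n_jN_j}\lesssim w_j^{-2}\Big(1+\frac{2^{j/2}}d\Big)\Big(\frac{2^{j(r-p)}}n+\frac{2^{j(2r+1/2)}}{n^2}\Big).\tag{14}$$

Expand (14) into four terms, each a multiple of $w_j^{-2}2^{j\alpha}$, and add over $j$.

- If $\alpha>0$, the sum of $w_j^{-2}2^{j\alpha}$ is $O(T^{2\alpha})$. Since $T^{4s+1}\le n^2$ and $T^{2s+1}\lesssim n\sqrt d$, each such term contributes $O(T^{-4p})$.
- If $\alpha<0$, the term contributes $O(n^{-1}\sum_{j\ge j_0}(1+j)^42^{j\alpha})$. This is $O(1/n)$, and it is $o(1/n)$ if $j_0\to\infty$.
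- The case $\alpha=0$ occurs only for $p=r$, since $p\neq r+1/2$. The contribution is then $O(J^5/n)=o(T^{-4p})$.

The initial U-statistic has a degenerate part of variance $O(2^{j_0(2r+1/2)}/n^2)=O(T^{-4p})$. Its linear part is
$$\frac2n\sum_i\{F(X_i)-\mathrm EF(X_i)\},\qquad F=(-1)^r\sum_{l<2^{j_0}}a_le_l^{(r)}.$$
By (13), $\|F\|_2^2\lesssim1+T^{2(r-p)}$, so this part has variance $O(1/n+T^{-4p})$. The bias of $\hat\theta_r$ is $O(T^{-2p})$. As $\varepsilon_n(r,p)\asymp n^{-1/2}+T^{-2p}$, Chebyshev's inequality gives the upper bound.

Under the conditions of (b), $T^{-2p}=o(n^{-1/2})$, $p>r$ and $j_0\to\infty$. Only the linear part then matters. By (13), $F\to(-1)^rf^{(2r)}$ in $L_2$, and hence in $L_2(f)$. The central limit theorem gives the result. ■

*Proof of the lower bound:* Take a nonzero smooth $\psi$ supported in $(0,1)$, a power of two $k\in(T/2,T]$, and $\tau^2=ck^{-2s}$. Then $k\le n^{2/5}$. By the definition of $T$ and Proposition 4(a) with $f_*=f_0$, we have $\delta(k,\tau)\le1/2$ if $c$ is small.

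Under (12), $\|g^{(i)}\|_2\asymp\tau k^i$ for each $i$. The operator $x^2-d^2/dx^2$ has eigenfunctions $e_l$ with eigenvalues $2l+1$, so $|g^{(r)}|_{2i}\lesssim\tau k^{r+2i}$. Hölder's inequality gives $|g^{(r)}|_p\lesssim\tau k^s\lesssim1$. Thus $f_0+g\in\mathscr F_{r,p}(L)$ for large $L$. Moreover,
$$\theta_r(f_0+g)-\theta_r(f_0)=\|g^{(r)}\|_2^2\asymp T^{-2p},$$
which gives a lower bound of this order.

For the term $n^{-1/2}$, compare $f_0$ with its dilation by the factor $1+cn^{-1/2}$. The two sample laws are at Hellinger distance $O(c)$, while $\theta_r$ changes by an amount of order $cn^{-1/2}$. ■

### 5.3. Proof of Theorem 2

From (6),
$$q(x):=Q'(x)=\frac1{\pi x^3}\int|\varphi(t)|^2t^2\kappa_x(1-\kappa_x+\kappa_x/n)\,dt.\tag{15}$$

**Proposition 6.** *For $f\in\mathscr B(L)$ and large $n$:*

(i) *$x^5q(x)$ is nondecreasing;*

(ii) *$R(x)\ge vx+\int_x^\infty q-L/n$, and $\int_x^\infty q\gtrsim\min(1,x^{-4})$;*

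(iii) *$n^{1/5}\lesssim x_0\lesssim n$, $q(x_0)=v$, and $q\le64v$ on $[x_0,\infty)$.*

*Proof:* Part (i) holds because $\kappa_x$ and $x^2(1-\kappa_x)$ increase with $x$. We have $|\varphi(t)|\ge1/4$ for $|t|\le1/(2L)$, so $q(1)\gtrsim1$, and hence $q(x)\gtrsim x^{-5}$ for $x\ge1$. Together with $Q(\infty)=(1+1/n)\|f\|_2^2$, this gives (ii).

It also shows that $R'=v-q$ is negative on $[1,cn^{1/5}]$ for some $c>0$, and that $R(2)<R(1)-v\le R(x)$ for $x\le1$. Thus $x_0\gtrsim n^{1/5}$. The bound $x_0\lesssim n$ follows from (ii) and $R(x_0)\le R(0+)\le L$. Finally $R'(x_0)=0$, and for $x\ge x_0$ the optimality of $x_0$ gives
$$xq(x)/32\le\int_x^{2x}q\le\int_{x_0}^{2x}q\le2vx.\qquad■$$

Let $f\in\mathscr G_p(L)$. Then $\theta_2\asymp1$ and $\theta_1\lesssim1$. By (15), the equation $q(x_0)=v$ reads
$$\frac{k_0}{nh_0^5}\{1+O(n^{-3/5})\}=\frac1{2\pi}\int|\varphi(t)|^2t^4\,\Omega(t^2h_0^2/2)\,dt,\qquad\Omega(u)=\frac{e^{-u}(1-e^{-u})}u.\tag{16}$$
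We have $|\Omega(u)-1|\lesssim u^\alpha$ for $0\le\alpha\le1$, and $|\Omega(u)-1+3u/2|\lesssim u^\alpha$ for $1\le\alpha\le2$.

By (13), the norm $|\cdot|_\alpha$ dominates the Sobolev norm of order $\alpha$ for integer $\alpha$. By interpolation of weighted $L_2$ spaces, the same holds for every $\alpha\ge0$. Hence $\int|t|^{4+2p}|\varphi|^2\lesssim1$. Solving (16), we obtain, uniformly over the class,
$$h_0=h_i\{1+O(n^{-2p/5}+n^{-3/5})\},\tag{17}$$
with $i=1$ for $p\le1$ and $i=2$ for $p>1$.

*Proof of the upper bound and of part (b):* We may assume $p\le3$, since the classes are nested and $\varepsilon_n(2,p)\asymp n^{-1/2}$ for $p\ge3$. As $p>1/4$, we have $T=o(n^{1/5})$. The remainder in (17) is therefore $O(T^{-2p}+n^{-3/5})$.

For $p>1$, (13) shows that $f\in\mathscr F_{3,p-1}(CL)$, a class with the same $s$ and $T$. Theorem 1 gives
$$n^{-2/5}(\hat\theta_3-\theta_3)=O_p(n^{-9/10}+T^{-2p}).$$
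In all cases, uniformly over the class,
$$\frac{\hat h_{\rm PI}}{h_0}-1=-\frac{\hat\theta_2-\theta_2}{5\theta_2}\{1+o_p(1)\}+O_p(T^{-2p}+n^{-3/5}).$$
Both assertions now follow from Theorem 1. ■

*Proof of the lower bound:* The dilation argument gives $n^{-1/2}$, because $h_0$ is scale equivariant. We may therefore assume $T^{-2p}\ge n^{-1/2}$.

Take the perturbations of Section 5.2 with $r=2$, and put $\eta=\|g''\|_2^2\asymp T^{-2p}$. For $i\ge1$ we have $\theta_i(f_0+g)=\theta_i(f_0)+\|g^{(i)}\|_2^2$, and $kh_0\to0$. The bound on $\Omega$ with $\alpha=2$ turns (16), for $f_0+g$, into
$$\frac{k_0}{nh_0^5}+\frac34\theta_3(f_0)h_0^2=\theta_2(f_0)+\eta\{1+o(1)\}+O(n^{-3/5}).$$
The same equation holds for $f_0$ with $\eta=0$. For $h_0\asymp n^{-1/5}$, the derivative of the left side with respect to $\log h_0$ is negative and of order one. Hence $h_0(f_0+g)\le(1-c'\eta)h_0(f_0)$ for some $c'>0$. As $\delta(k,\tau)\le1/2$, the lower bound follows. ■

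### 5.4. Proof of Theorem 3

*Proof of the upper bound in part (a):* We show that, if $D\le n^{1/20}$ and $\epsilon\le1/10$, the loss of $\hat h_{\rm U}$ is $O(\epsilon)$ with probability $1-O(1/D)$. The constants do not depend on $D$.

For the increment $\Delta(y,x)$, Proposition 5 applies with
$$\sigma^2=\{2K(0)-(1-n^{-1})k_0\}(x-y)\le3k_0(x-y),\qquad\lambda=L\sup(m_x-m_y)\lesssim\frac{x-y}x.\tag{18}$$
The last inequality holds because $m_x$ and $x\,\partial_xm_x$ are bounded.

*First step.* Define $j_*$ by $2^{j_*-1}<x_0\le2^{j_*}$. By Proposition 6, $j_*$ is in the initial list, and $\xi_{j_*}\ge4^{-5}=\lambda_0$.

By (18), the estimate of $\xi_j$ in round $i$ has variance at most a constant times
$$(\xi_j+2^i)^2\{2^{-j}+(D32^i)^{-1}\}\lesssim(\xi_j+2^i)^2/(D32^i).$$
If $\xi_j\ge\lambda_{i-1}$ or $\xi_j<\lambda_i$, the distance from $\xi_j$ to the threshold is at least of order $2^{-i}(1+\xi_j)$. The probability of rejecting $j$ in the first case, or of accepting it in the second, is therefore $O(2^{-i}/D)$.

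Suppose that before round $i$ the list contains some $j\ge j_*$ with $\xi_j\ge\lambda_{i-1}$. The round uses fresh data and signs. With conditional probability $1-O(2^{-i}/D)$, this $j$ is accepted and, by Markov's inequality, fewer than $64^{I-i}$ indices with $\xi<\lambda_i$ are accepted. Then either $j$ is kept, or $64^{I-i}$ larger indices are kept and one of them has $\xi\ge\lambda_i$.

By induction, with probability $1-O(1/D)$ the final survivor satisfies $j\ge j_*$ and $\xi_j\ge2^{-11}$. By Proposition 6(ii),
$$\tilde x\ge x_0\qquad\text{and}\qquad v\tilde x\lesssim R(x_0).\tag{19}$$

*Second step.* Condition on the first step, and assume (19). Put $\eta=\epsilon v\tilde x$, and note that $v\tilde x/d=o(\eta)$.

Let $x_1=\sup\{x:q(x)\ge320v\}$, with $x_1=0$ if this set is empty. By Proposition 6, $x_1<x_0$. If $x_1>0$, then $q\ge10v$ on $[x_1,2x_1]$, so
$$R(x_1)\ge R(x_0)+9vx_1.\tag{20}$$

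Let $l_1$ be the first index with $y_{l_1}\ge x_1$. For $l>l_1$ we have $\Delta(y_{l-1},y_l)\le320v\tilde x/d$. If $U_l$ is the conditional mean of $\hat\Delta_l$ given the data, Proposition 5 and (18) yield
$$\sum_{l>l_1}(\mathrm{Var}\,U_l)^{1/2}\lesssim\sum_{l\le d}\frac1n\Big(\frac{\tilde x}{dl}\Big)^{1/2}\lesssim v\tilde x\,n^{-1/10},\qquad\sum_{l>l_1}\mathrm E(\hat\Delta_l-U_l)^2\lesssim\frac{(v\tilde x)^2}d.$$
Given the data, the variables $\hat\Delta_l-U_l$ are independent and centred. By the inequalities of Markov and Kolmogorov, with probability $1-O(1/D)$,
$$\max_{l\ge l_1}|\hat C_l+R(\tilde x)-R(y_l)|\le\eta.\tag{21}$$

Assume (21), and let $l_0$ be the first admissible index with $y_{l_0}\ge x_0$. We claim that $\hat l\ge l_1$.

Otherwise $10\epsilon\tilde x\le y_{\hat l}<x_1<x_0$. Then $y_{l_0}-x_0\le\tilde x/d$, and $R'\le v$ gives
$$\hat C_{l_0}+R(\tilde x)\le R(x_0)+\eta+o(\eta).$$
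On the other hand, every summand of $\hat C_l$ is at least $-8v\tilde x/d$, by Proposition 5 and (18). Using (20) and (21),
$$\hat C_{\hat l}+R(\tilde x)\ge R(y_{l_1})-\eta-8vy_{l_1}\ge R(x_0)+vx_1-\eta-o(\eta)\ge R(x_0)+9\eta-o(\eta).$$
This contradicts the minimality of $\hat l$, and proves the claim.

We can therefore apply (21) at both $\hat l$ and $l_0$. With $R'\le v$, this gives
$$R(y_{\hat l})\le R(y_{l_0})+2\eta\le R(x_0)+13\eta.$$
By (19), the loss is $O(\epsilon)$.

*Memory.* The total number of series is at most
$$\sum_{i=1}^I64^{I-i+1}D32^i+d=O(D\log n)+d.$$
Order them by round and by $j$, and in the second step by decreasing $l$. Give each pass a consecutive group of $O(S/\log n)$ series. A round needs only results obtained in earlier passes or earlier in the same pass. The lists, stored as bit masks, together with the partial sums and the current minimum, take $O(\log n)$ bits. For constant $D$, the selector is thus a $(P,S)$-algorithm when $C_0$ is large. ■

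For the lower bounds, $\psi$ is the Haar function. Its Fourier transform does not vanish on $[1,1+2\pi]$. Parseval's identity for $\sum_ic_ie^{\mathrm i\,it/k}$ over one period shows that the Fourier transform $\hat g$ of $g$ satisfies, under (12),
$$\int_k^{(1+2\pi)k}|\hat g(t)|^2dt\asymp\|g\|_2^2\asymp\tau^2.\tag{22}$$

*Proof of the lower bound in part (a):* We construct a density whose MISE has two almost tied minima, and let $g$ reverse their order.

Take a power of two $k\in[An^{1/5},2An^{1/5})$, where $A$ is a constant chosen below. Let $\phi$ be smooth and supported in $[2,3]$, with $\|\phi\|_2^2=2$. For $0\le\beta\le1$ put
$$f_\beta=f_0+(\beta k/n)^{1/2}u,\qquad u(x)=k^{-1}\{\phi(x)\sin kx\}'.$$
For large $n$, this density belongs to $\mathscr B(L)$. We have $\|u\|_2\to1$. The Fourier transform of $u$ decays rapidly away from $\pm k$, and that of $f_0$ decays rapidly away from $0$.

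Let $\varrho_\beta(z)=(n/k)R(kz)$, computed for $f_\beta$. From (6), uniformly in $z>0$ and $\beta$,
$$\varrho_\beta(z)=k_0z+\beta\chi(z)+E(z)+o(1),\qquad\chi(z)=(1-e^{-1/(2z^2)})^2.$$
Here $E$ is the rescaled squared bias of $f_0$, and $0\le E(z)\le CA^{-5}z^{-4}$.

Choose $\zeta\in(0,1/4)$ with $1-\chi(2\zeta)\le k_0\zeta/8$. Then choose $A$ so that $E\le k_0\zeta/8$ on $[\zeta/2,\infty)$. For every $\beta$,
$$\inf_{[\zeta,2\zeta]}\varrho_\beta\ge\varrho_\beta(\zeta/2)+k_0\zeta/4-o(1).\tag{23}$$
Consider the continuous function
$$\Lambda(\beta)=\inf_{z\ge2\zeta}\varrho_\beta(z)-\inf_{z\le\zeta}\varrho_\beta(z).$$
We have $\Lambda(0)\ge k_0\zeta$. Also $\Lambda(1)<0$, because $\varrho_1(1)<0.6$ while $\varrho_1>0.9$ on $(0,\zeta]$.

Now set $n\tau^2/k=\rho:=c\min(k,M)^{-1/2}$. For small $c$, Proposition 4(a) gives $\delta(k,\tau)\le1/2$ with $f_*=f_\beta$, whatever $\beta$.

By Proposition 6(ii), the rescaled MISE tends to infinity on $kz<n^{1/10}$, uniformly over $\mathscr B(L)$, so these $z$ play no part. For the other $z$, the cross term between $f_\beta$ and $g$ in (6) is exponentially small, since $f_\beta$ is constant on $[-1,2]$ and $\int g=0$. Up to this error, adding $g$ adds to $\varrho_\beta$ the nonincreasing function
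$$\Theta(z)=\frac n{2\pi k}\int|\hat g|^2(1-m_{kz}).$$
By (22), $\Theta(\zeta)-\Theta(2\zeta)\ge3c_1\rho$ for a constant $c_1>0$, which we take small enough that $c_1\rho\le k_0\zeta/8$.

Choose $\beta$ with $\Lambda(\beta)=c_1\rho$. Under $f_\beta$, using (23), the rescaled MISE at every $z>\zeta$ exceeds its minimum by at least $c_1\rho$. Under $f_\beta+g$, the same is true at every $z\le\zeta$. Both minima are bounded. The minimax error is therefore at least of order $\rho\asymp n^{-1/10}+M^{-1/2}$. ■

*Proof of part (b):* Suppose that, along a subsequence, some selectors $\hat h=1/\hat x$ have loss at most a constant $A$ with probability at least $9/10$, throughout $\mathscr B(L)$. Under $f_0$ the optimal MISE is $O(n^{-4/5})$. By Proposition 6(ii), $\hat x\le C_An^{1/5}$ with probability at least $9/10$.

Fix $a\ge1$, and take $k$ and $\tau^2=ak/n$ from Proposition 4(b), with $f_*=f_0$. Consider $f_0+g$. If $x\le C_An^{1/5}=o(k)$, then $1-\kappa_x\to1$ on $[k,\infty)$. By (22) and the rapid decay of the transform of $f_0$,
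$$R(x)\gtrsim ak/n.$$
On the other hand, $\|g(\cdot+y)-g\|_2^2\lesssim k|y|\,\|g\|_2^2$, so $\|g-K_h*g\|_2^2\lesssim kh\|g\|_2^2$. Hence
$$R(k\sqrt a)\lesssim\sqrt a\,k/n+k^{-4}+\tau^2/\sqrt a\lesssim\sqrt a\,k/n.$$
The constants do not depend on $a$. For large $a$, every $x\le C_An^{1/5}$ therefore has loss greater than $A$ under $f_0+g$. This forces $\delta(k,\tau)\ge4/5-o(1)$, in contradiction with Proposition 4(b). ■

### 5.5. Proof of Corollary 1

Let $D\to\infty$ so slowly that $D\le n^{1/20}$, $D\log^2n=o(S)$ and $\epsilon\to0$. Compute $\hat h_{\rm PI}$ and $\hat h_{\rm U}$ in the same pass; neither depends on $L$. Output $\hat h_{\rm PI}$ if $|\hat h_{\rm U}/\hat h_{\rm PI}-1|\le\epsilon^{1/3}$, and $\hat h_{\rm U}$ otherwise.

Every bounded density belongs to some $\mathscr B(L)$, so the loss of $\hat h_{\rm U}$ is $O_p(\epsilon)$ by Section 5.4. Proposition 6 gives $vx+xq(x)\lesssim R(x)$, so $\log R$ is Lipschitz in $\log x$. The loss of the output is thus $O_p(\epsilon^{1/3})$.

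If $f\in\mathscr G_p(L)$, Proposition 6(ii) shows that $1/\hat h_{\rm U}\asymp n^{1/5}$ with probability tending to one. In this range, (6) gives $R(x)=vx+\theta_2x^{-4}/4+O(1/n)$. A loss of order $\epsilon$ then implies $\hat h_{\rm U}/h_0-1=O_p(\epsilon^{1/2})$. The output is therefore $\hat h_{\rm PI}$ with probability tending to one, and (4) follows from Theorem 2. ■

## References

Alon, N., Matias, Y., Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. System Sci.* 58, 137–147.

Bickel, P.J., Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* 50, 381–393.

Braverman, M., Garg, A., Ma, T., Nguyen, H.L., Woodruff, D.P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *Proc. STOC 2016*.

Braverman, M., Garg, S., Li, Q., Wang, S., Woodruff, D.P., Zhang, J. (2024). A new information complexity measure for multi-pass streaming with applications. *Proc. STOC 2024*.

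Braverman, M., Garg, S., Woodruff, D.P. (2020). The coin problem with applications to data streams. *Proc. FOCS 2020*.

Braverman, M., Zamir, O. (2025). Optimality of frequency moment estimation. *Proc. STOC 2025*.

Canonne, C.L., Yang, J.Q. (2024). Simpler distribution testing with little memory. *Proc. SOSA 2024*. arXiv:2311.01145.

Chacón, J.E., Montanero, J., Nogales, A.G., Pérez, P. (2007). On the existence and limit behavior of the optimal bandwidth for kernel density estimation. *Statist. Sinica* 17, 289–300.

Diakonikolas, I., Gouleakis, T., Kane, D.M., Rao, S. (2019). Communication and memory efficient testing of discrete distributions. *Proc. COLT 2019*. arXiv:1906.04709.

Dinur, I. (2020). On the streaming indistinguishability of a random permutation and a random function. *Proc. EUROCRYPT 2020*.

Even-Dar, E., Mannor, S., Mansour, Y. (2002). PAC bounds for multi-armed bandit and Markov decision processes. *Proc. COLT 2002*.

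Fan, J., Marron, J.S. (1992). Best possible constant for bandwidth selection. *Ann. Statist.* 20, 2057–2070.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1061–1083.

Hadar, U., Liu, J., Polyanskiy, Y., Shayevitz, O. (2019). Communication complexity of estimating correlations. *Proc. STOC 2019*. Numbering as in arXiv:1901.09100.

Hall, P., Marron, J.S. (1987). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probab. Theory Related Fields* 74, 567–581.

Hall, P., Marron, J.S. (1991). Lower bounds for bandwidth selection in density estimation. *Probab. Theory Related Fields* 90, 149–173.

Hall, P., Sheather, S.J., Jones, M.C., Marron, J.S. (1991). On optimal data-based bandwidth selection in kernel density estimation. *Biometrika* 78, 263–269.

Jayram, T.S. (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. *Proc. APPROX–RANDOM 2009*.

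Li, Q., Lyu, X. (2025). Multi-pass streaming lower bounds for uniformity testing. arXiv:2511.03960.

*Memory-sample tradeoffs in high-dimensional statistics.* Preprint, arXiv:2612.42591.

Quan, M., Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.

Stone, C.J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* 12, 1285–1297.

Tenreiro, C. (2020). Bandwidth selection for kernel density estimation: a Hermite series-based direct plug-in approach. Preprint 20–02, Departamento de Matemática, Universidade de Coimbra.

Wu, Z., Wang, Z., Deng, M. (2026). The cost of working memory in streaming mean estimation. arXiv:2610.39540.
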